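# Learning Transferable Judgment States Without Target Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal calibration of an LLM judge can be moved to a new domain by reweighting source data on a low-cardinality state $Z$, provided that human scores have the same law given $Z$ in both domains. This condition involves unobserved target scores, so states are designed by hand or learned under structural assumptions. We show that it is enough to assume that the transfer problem is solvable. Fix a source text distribution and arbitrary classes of target distributions and scoring laws. Suppose that some method estimates the target coverage of any given prediction rule within $\varepsilon$ from $n$ samples. Then $O(n^2)$ samples, without target scores, suffice to learn a state and its weights. The resulting gap is within $O(\varepsilon)$ of what a fully informed oracle can guarantee over the convex hulls of the classes, even if source and target texts have disjoint supports. Under a bounded density ratio, the gap is $O(\varepsilon)$ with $O(1/\varepsilon)$ states. The quadratic cost is optimal. We also characterize, up to a polynomial, the sample complexity of transfer for every pair of classes, and give a distribution-free learner whose single state serves all targets.

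## 1 Introduction

Conformal inference turns the output of an LLM judge into an interval that covers the human score with a prescribed probability (Sheng et al., 2025). The guarantee is lost when the evaluated model or the topic changes. Importance weighting restores it in principle (Tibshirani et al., 2019), but a density ratio between text distributions may be huge, unlearnable or undefined.

Robust Weighted Conformal Inference (RoWCI; Anonymous, 2027) instead reweights a discrete judgment state $Z=z(X)$. Apart from sampling error, its coverage loss is at most the representation gap

$$\varepsilon_{\rm rep}=\sum_z \mathbf P_1(Z=z)\,\mathrm{TV}\big(\mathbf P_0(Y\mid Z=z),\mathbf P_1(Y\mid Z=z)\big),$$

where $\mathbf P_0$ and $\mathbf P_1$ are the source and target laws. Its authors derive $z$ from a rubric, and argue that training it would take target scores or a strong assumption. Two questions remain. When can a valid state be learned? And are there transfer problems that some other method solves, but no learnable state does?

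We answer both by a reduction: *any method that transfers calibration yields a learner for judgment states, at the price of squaring the sample size.* The reduction assumes no smoothness, sparsity or latent structure. It applies when neither the density ratio nor the scoring law can be learned, and the family of candidate states may be arbitrarily large. An example shows that the square cannot be avoided.

## 2 Related work

Adjustment on a reduced covariate goes back to subclassification, propensity scores and prognostic scores (Cochran, 1968; Rosenbaum & Rubin, 1983; Hansen, 2008). Stojanov et al. (2019) learn a sufficient linear projection for reweighting. Pournaderi (2026) analyzes conformal inference on a compressed covariate and selects among compressions using some target labels. Johansson et al. (2019) and Bhattacharjee et al. (2024) identify obstacles to validating a representation without target labels. We know of no earlier result that derives the learnability of a state from the solvability of transfer.

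The closest learning theory concerns multicalibration (Hébert-Johnson et al., 2018), which gives robustness to a class of shifts (Kim et al., 2022). Hu, Peale & Reingold (2022) characterize multiaccuracy by the metric entropy of one class in a norm induced by another. Hu & Peale (2023) characterize distribution-free multicalibration by a mutual fat-shattering dimension. Their lower bounds concern learning a predictor that passes all tests at once. They leave open that estimating one number, with the help of target texts, is far easier. Theorem 3 rules this out. Its upper bound adapts the covering algorithm of Hu, Peale & Reingold, and Theorem 4 uses multicalibration boosting.

Our main proof uses the idea that conditioning on a random number of observations destroys correlations (Montanari, 2008; Raghavendra & Tan, 2012). Comparing aligned and unaligned perturbations of two nuisance functions is familiar from lower bounds for smooth classes (Robins et al., 2009). Square-root gaps between estimating a number and learning a model are known in specific problems (Kong & Valiant, 2018).

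## 3 Problem Setup

Texts lie in a finite set $\mathcal X$ and human scores take $L\ge2$ values. For a distribution $v$ on $\mathcal X$ and a scoring kernel $m(y\mid x)$, write $v\otimes m$ for the joint law. We assume covariate shift:

$$\mathbf P_0=P\otimes m,\qquad \mathbf P_1=q\otimes m,\qquad (q,m)\in\mathcal T\times\mathcal M .$$

The nonempty classes $\mathcal T$ and $\mathcal M$ are known and otherwise arbitrary. The source text law $P$ is known, as for a white-box source model, except in Section 5.2. A *record* consists of a scored source example $(X,Y)\sim\mathbf P_0$ and an independent target text $X^c\sim q$. Throughout, $\varepsilon,\delta\in(0,1/2]$, and $O(\cdot)$ in formal statements hides only absolute constants. Define

$$\Lambda=\log\sum_x\sup_{q\in\mathcal T}q(x).$$

Always $\Lambda\le\log|\mathcal X|$, which is linear in the text length. If every $q\le BP$, then $\Lambda\le\log B$.

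A prediction rule is a set $C$ of pairs $(x,y)$. Its target coverage is $\theta_C(q,m)=(q\otimes m)(C)$.

**Definition 1** (Transfer complexity). $n^*(\varepsilon)$ is the least $n\ge1$ such that, for every $C$, some estimator based on $n$ records is within $\varepsilon$ of $\theta_C(q,m)$ with probability at least $3/4$ for all $(q,m)\in\mathcal T\times\mathcal M$. The estimator may be randomized and may depend on $C$.

Any method that calibrates a cutoff for arbitrary randomized nonconformity scores gives such estimators. Let $\kappa=\min(\alpha,1-\alpha)$. Let the score equal $\mathbf 1\{(X,Y)\notin C\}$ with probability $\kappa$, and be uniform on $[0,1-\kappa]$ otherwise. Its target CDF on $[0,1)$ is $\min(t,1-\kappa)+\kappa\theta_C$. A cutoff with coverage within $\kappa\varepsilon$ of $1-\alpha$ therefore determines $\theta_C$ within $\varepsilon$.

A small $n^*$ does not make $q$ or $m$ learnable. Suppose $X=(Z,U,V)$, where $Z$ takes $K$ values, has density ratio at most $b$, and $V$ is drawn from a fixed kernel given $Z$. Let the style $U$ shift arbitrarily, and let $m$ be an arbitrary function of $(Z,V)$. Then $\mathbf 1\{Z=Z^c\}\mathbf 1_C(Z,U^c,V,Y)/P(Z)$ is unbiased for $\theta_C$ and has variance at most $bK$. Hence $n^*(\varepsilon)=O(bK/\varepsilon^2)$, however many values $U$ and $V$ take.

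## 4 Learning Judgment States

We first isolate the quantity that controls coverage. We then show how to make it small without target scores, and prove that the cost is optimal.

### 4.1 Weighted Conformal Inference with a Given Design

A *$(K,b)$-design* $d=(z,a)$ is an extractor $z:\mathcal X\to[K]$ with weights $a:[K]\to[0,b]$ such that $v_d(x)=a(z(x))P(x)$ is a probability distribution. The cap $b\ge1$ enforces stable weights. Let $\mathcal C_z$ be the family of at most $2^{KL}$ rules that depend only on $(z(x),y)$. The gap of the design is

$$G(d;q,m)=\max_{C\in\mathcal C_z}\big|\theta_C(q,m)-\theta_C(v_d,m)\big| .$$

**Proposition 1** (The gap controls coverage). *For every design, $\varepsilon_{\rm rep}\le 2G$. Weighted conformal inference on fresh source data, with weights $a(Z)$ and any fixed scorer $s_Z(Z)$, has target coverage at least $1-\alpha-G$.*

Thus $G$ accounts for errors in both the state and the weights.

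### 4.2 Matching an Oracle Without Target Scores

Let $\mathcal D$ be any nonempty family of $(K,b)$-designs, such as all designs built from a library of rubric questions. An oracle that is told $(q,m)$ knows the full law of the target scores. The best guarantee it can give over the convex hulls is

$$\mathrm{OPT}(\mathcal D)=\sup_{q\in\operatorname{conv}\mathcal T,\;m\in\operatorname{conv}\mathcal M}\ \inf_{d\in\mathcal D}G(d;q,m).$$

**Theorem 1** (Any transfer method yields a state learner). *Let $n\ge\max\{n^*(\varepsilon),4b/\varepsilon^2\}$ be an integer. There is a randomized learner that uses*

$$N=O\!\left(\left[\frac{n^2}{\delta}+n\cdot\frac{(b+\Lambda)\big(KL+\log\frac1{\varepsilon\delta}\big)}{\varepsilon^2\delta^2}\right]\log L\right)$$

*records and returns $\hat d\in\mathcal D$ such that, for every $(q,m)\in\mathcal T\times\mathcal M$, with probability at least $1-\delta$,*

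$$G(\hat d;q,m)\le\mathrm{OPT}(\mathcal D)+18\varepsilon .$$

The leading term is $n^2\log L/\delta$, with no further dependence on the accuracy, the number of states or the text length. The size of $\mathcal D$ does not appear, and no overlap between $P$ and $q$ is assumed. If the classes are convex, even unlimited target scores cannot give a worst-case gap below $\mathrm{OPT}(\mathcal D)$.

The proof works with a posterior on $(q,m)$. After a random number of records, the next $O(n)$ source examples are nearly independent of the next $O(n)$ target texts. An estimator then cannot tell the posterior from the product of its marginals. That product is also supported on $\mathcal T\times\mathcal M$, so the estimator is accurate under both. The two must therefore give nearly the same target law, and we may run the oracle on the posterior means. These means need not be close to $q$ or $m$.

**Corollary 1** (Completeness of judgment states). *Let $\mathcal D$ contain all $(K,b)$-designs. In either case below, the learner attains $G\le20\varepsilon$ and $\varepsilon_{\rm rep}\le40\varepsilon$ with probability at least $1-\delta$.*

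*(a) Overlap in texts: every $q\in\mathcal T$ satisfies $q\le bP$, and $K=1+\lfloor\varepsilon^{-1}\log(1+b)\rfloor$.*

*(b) Overlap in judgments: for all $q,m$ in the convex hulls, the law of the vector $m(\cdot\mid X)$ under $q$ is at most $b$ times its law under $P$, and $K=\lfloor(L/\varepsilon+2)^{L-1}\rfloor$.*

Part (a) holds for every pair of classes, convex or not. Under overlap, whenever calibration can be transferred at all, it can be transferred through a small learned state. Part (b) allows style to separate the two domains perfectly.

The convex hulls in Theorem 1 cannot be dropped. Let $P$ be uniform on $D$ texts, an unknown half of which have score $1$ and the rest score $0$. Let the target be one further text with score $1$. Coverage is known without data, and each labeling admits a $(2,2)$-design with zero gap. But for a random labeling, weights bounded by $2$ and chosen from $o(D)$ records leave the reweighted mean score at $1/2+o_p(1)$.

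### 4.3 The Quadratic Cost Is Necessary

**Theorem 2** (Lower bound for learning a state). *Let $A\ge1$, $\varepsilon\le1/(128A)$ and $D\in\mathbb N$. There is a problem with binary scores and density ratios in $[1/4,3/2]$ such that*

$$n^*(\varepsilon)=O\big(A\sqrt D+\varepsilon^{-2}\big),$$

*and the following holds. For every learner that uses at most $D/8$ records and returns a possibly stochastic extractor with at most $D/32$ states, there is a pair $(q,m)$ under which*

$$\mathbb P(\varepsilon_{\rm rep}\le A\varepsilon)\le e^{-D/110}.$$

For fixed $A$ and large $D$, learning a state takes $\Omega(n^*(\varepsilon)^2)$ records. At constant $L$ and $\delta$, the leading term of Theorem 1 is therefore optimal up to a constant, at every sufficiently small $\varepsilon$.

## 5 Consequences for Transferable Calibration

### 5.1 When Calibration Can Be Transferred

Measure the distance between targets by what the scoring laws can detect:

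$$\rho_C(q,q')=\sup_{m\in\mathcal M}|\theta_C(q,m)-\theta_C(q',m)|.$$

Let $H(\varepsilon)$ be the maximum over $C$ of the log covering number of $(\mathcal T,\rho_C)$ at radius $\varepsilon$, with centers in $\mathcal T$. Let $n_0(\varepsilon)$ be defined like $n^*(\varepsilon)$, but with $q$ revealed to the estimator. Then $n_0\le n^*$. If every $q\le BP$, importance weighting gives $n_0(\varepsilon)\le\lceil4B/\varepsilon^2\rceil$.

**Theorem 3** (Entropy characterization). *With $\bar\Lambda=1+\Lambda+\log L$,*

$$H(40\varepsilon)=O\!\left(\frac{\bar\Lambda^4\log(1/\varepsilon)}{\varepsilon^2}\big(n^*(\varepsilon)+\varepsilon^{-2}\big)^2\right),\qquad n^*(5\varepsilon)=O\big((1+H(\varepsilon))\,n_0(\varepsilon)+\varepsilon^{-2}\big).$$

Under overlap, the transfer complexity thus lies between $\sqrt H$ and $H$, up to constant changes of scale and polynomials in $B$, $\log L$ and $1/\varepsilon$. The lower bound applies to every method, including doubly robust ones.

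### 5.2 One Source-Only State for All Targets

We now let $P$ be unknown and withhold the target texts too. Given a class of tilts $\mathcal W\subseteq[1,B]^{\mathcal X}$, put $\mathcal T_P=\{wP/\mathbb E_Pw:w\in\mathcal W\}$.

**Theorem 4** (Distribution-free source-only state). *Suppose $n^*(\varepsilon)\le n$ for $(P,\mathcal T_P,\mathcal M)$, for every $P$. There is a learner that does not know $P$, uses $n^2(LB/(\varepsilon\delta))^{O(L)}$ scored source examples, and returns a stochastic extractor with at most $(LB/\varepsilon+2)^{L-1}$ states. For every $P$ and $m\in\mathcal M$, with probability at least $1-\delta$,*

$$\varepsilon_{\rm rep}\le176\varepsilon\quad\text{simultaneously for all } q\in\mathcal T_P .$$

The hypothesis holds whenever a distribution-free coverage estimator with sample size $n$ exists. The ability to handle one target at a time then implies that a single state can be fixed before any target appears.

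## 6 Conclusion

A judgment state need not be an additional modeling assumption. If target coverage can be estimated by any means, states as good as an oracle can guarantee over the convex hulls can be learned without target scores, and the worst-case price is exactly quadratic. The results are information-theoretic: the learners use the model classes and need not run in polynomial time. Finding efficient versions remains open.

## A Details of Theoretical Results

We write $\mathrm{Ent}$ for Shannon entropy and use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$. Put $\nu(x)=e^{-\Lambda}\sup_{q\in\mathcal T} q(x)$. This is a probability distribution, and every $q\in\operatorname{conv}\mathcal T$ satisfies $q\le e^\Lambda\nu$.

*Proof of Proposition 1.* Let $\widetilde{\mathbf P}$ be the law of $(Z,Y)$ under $v_d\otimes m$. It has density $a(Z)$ with respect to the source law, and its TV distance from $\mathbf P_1^{Z,Y}$ is $G$. Replacing its $Z$-marginal by $\mathbf P_1^Z$ moves it by at most $G$ and gives $\mathbf P_1^Z\otimes\mathbf P_0(Y\mid Z)$, where conditional laws on null states are arbitrary. This last law is at distance exactly $\varepsilon_{\rm rep}$ from $\mathbf P_1^{Z,Y}$. Hence $\varepsilon_{\rm rep}\le2G$.

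Tibshirani et al. (2019) prove that weighted conformal inference has coverage at least $1-\alpha$ when the calibration pairs are i.i.d. and the weights equal the density of the independent test pair relative to their law. This applies to a test pair from $\widetilde{\mathbf P}$. Given the calibration data, coverage is an event in $(Z,Y)$, so passing to $\mathbf P_1$ costs at most $G$. ∎

### A.1 Posterior Concentration and Decoupling

Fix $b\ge1$ and an integer $n\ge\max\{n^*(\varepsilon),4b/\varepsilon^2\}$.

**Lemma 1** (Amplified estimates). *Let $\eta\in(0,1)$ and $s=n\lceil8\log(1/\eta)\rceil$. Let $\Phi(q,m)$ be one of the following:*

1. *$\theta_C(q,m)$;*
2. *$\theta_C(q,m')$, for a fixed kernel $m'$;*
3. *$\theta_C(v,m)$, for a fixed distribution $v$ with $v\in\operatorname{conv}\mathcal T$ or $v\le bP$.*

*There is a deterministic estimator from $s$ records with $\mathbb E(|\hat\Phi-\Phi|-\varepsilon)_+\le\eta$ on all of $\mathcal T\times\mathcal M$. In case 1 there is also a randomized estimator with $\mathbb P(|\hat\Phi-\Phi|>\varepsilon)\le\eta$.*

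*Proof.* We first obtain accuracy $\varepsilon$ with probability $3/4$ from $n$ records. Case 1 is Definition 1. In case 2, average $\sum_y\mathbf 1_C(X^c,y)m'(y\mid X^c)$. For $v\le bP$, average $\mathbf 1_C(X,Y)v(X)/P(X)$. Both averages have variance at most $b/n$, so Chebyshev's inequality applies. For $v\in\mathcal T$, use case 1 with target texts simulated from $v$.

Take the median of $\lceil8\log(1/\eta)\rceil$ independent copies and clip it to $[0,1]$. By Hoeffding's inequality it fails with probability at most $\eta$, which gives the expectation bound. The function $u\mapsto(|u|-\varepsilon)_+$ is convex. So the bound survives averaging over internal randomness, and it extends to $v\in\operatorname{conv}\mathcal T$ by taking convex combinations of estimators. ∎

Now draw $(q,m)$ from any finitely supported prior on $\mathcal T\times\mathcal M$, and then draw i.i.d. records. Let $\mathcal F_j$ be generated by the first $j$ records, and define the martingales

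$$q_j=\mathbb E[q\mid\mathcal F_j],\qquad m_j=\mathbb E[m\mid\mathcal F_j],\qquad J_j=\mathbb E[q\otimes m\mid\mathcal F_j].$$

Let $t$ be uniform on $\{0,\dots,N-1\}$ and independent of everything else. Probabilities include the draw of $t$, and conditioning on $\mathcal F_t$ includes its value. Call an adapted sequence of distributions $(v_j)$ *admissible* if $v_j=q_j$ for all $j$, or if $v_j\le bP$ for all $j$.

**Lemma 2** (Posterior means move slowly). *For admissible $(v_j)$ and $s\ge1$, both*

$$\mathbb E\,\mathrm{TV}(J_{t+s},J_t)^2\quad\text{and}\quad\mathbb E\,\mathrm{TV}(v_t\otimes m_{t+s},v_t\otimes m_t)^2$$

*are at most $s(b+\Lambda)\log L/N$.*

*Proof.* Let $\phi_j=\mathbb E\,\mathrm{KL}(J_j\,\|\,\nu\otimes\mathrm{Unif})\in[0,\Lambda+\log L]$. The martingale property gives $\mathbb E\,\mathrm{KL}(J_{j+s}\|J_j)=\phi_{j+s}-\phi_j$. The sum over $j<N$ is at most $s(\Lambda+\log L)\le2s(b+\Lambda)\log L$. Pinsker's inequality gives the first bound.

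For the second, fix $x$. The process $h_j=\mathrm{Ent}(m_j(\cdot\mid x))$ is a supermartingale in $[0,\log L]$. Put $\Delta_j=h_j-\mathbb E[h_{j+1}\mid\mathcal F_j]\ge0$. Then $\mathbb E[\sum_{i\ge j}\Delta_i\mid\mathcal F_j]\le\log L$, and

$$\mathbb E\big[\mathrm{KL}\big(m_{j+s}(\cdot\mid x)\,\|\,m_j(\cdot\mid x)\big)\mid\mathcal F_j\big]=\mathbb E\Big[\sum_{i=j}^{j+s-1}\Delta_i\;\Big|\;\mathcal F_j\Big].$$

Let $v_j^*=\max_{i\le j}v_i(x)$ and $v^*_{-1}=0$. Multiply the display by $v_j(x)$, take expectations and sum over $j$. The result is at most

$$s\sum_i\mathbb E[v_i^*\Delta_i]=s\sum_j\mathbb E\Big[(v_j^*-v_{j-1}^*)\sum_{i\ge j}\Delta_i\Big]\le s\log L\cdot\mathbb E\sup_jv_j(x).$$

By Pinsker's inequality, it remains to show that $\sum_x\mathbb E\sup_jv_j(x)\le b+\Lambda$. This is clear if $v_j\le bP$. If $v_j=q_j$, draw $x\sim\nu$ independently. Then $q_j(x)/\nu(x)$ is a nonnegative martingale with mean one, bounded by $e^\Lambda$. By the maximal inequality, its supremum has mean at most $1+\int_1^{e^\Lambda}du/u=1+\Lambda$. ∎

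For the next two lemmas, fix $M\ge1$ and set

$$s=n\Big\lceil8\log\frac{4M}{\varepsilon\delta}\Big\rceil,\qquad k=19n,\qquad N=\Big\lceil\frac{2k^2\log L}{\delta}+\frac{4s(b+\Lambda)\log L}{\varepsilon^2\delta^2}\Big\rceil.\tag{1}$$

**Lemma 3** (Concentration on data-dependent rules). *Let $(\mathcal C_j)$ be adapted families of at most $M$ rules, let $(m'_j)$ be adapted kernels, and let $(v_j)$ be admissible. Each of the following events has probability at most $\delta$:*

$$\max_{C\in\mathcal C_t}|\theta_C(q,m)-J_t(C)|>3\varepsilon,\tag{2}$$

$$\max_{C\in\mathcal C_t}|\theta_C(q,m_t')-\theta_C(q_t,m_t')|>3\varepsilon,\tag{3}$$

$$\max_{C\in\mathcal C_t}|\theta_C(v_t,m)-\theta_C(v_t,m_t)|>3\varepsilon.\tag{4}$$

*Proof.* Each left side has the form $\|\Phi-\mathbb E[\Phi\mid\mathcal F_t]\|_\infty$. Here $\Phi$ is a vector of at most $M$ functionals from Lemma 1, chosen using $\mathcal F_t$. Estimate it from records $t+1,\dots,t+s$, with $\eta=\varepsilon\delta/(4M)$. Then $\xi=(\|\hat\Phi-\Phi\|_\infty-\varepsilon)_+$ has mean at most $\varepsilon\delta/4$. Since $\hat\Phi$ is $\mathcal F_{t+s}$-measurable,

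$$\|\Phi-\mathbb E[\Phi\mid\mathcal F_t]\|_\infty\le2\varepsilon+\xi+\mathbb E[\xi\mid\mathcal F_{t+s}]+\big\|\mathbb E[\Phi\mid\mathcal F_{t+s}]-\mathbb E[\Phi\mid\mathcal F_t]\big\|_\infty .$$

The last term is bounded by one of the TV distances in Lemma 2. For (3), this uses that $q_j$ is a marginal of $J_j$. By (1), the term has mean at most $\varepsilon\delta/2$. The three random terms thus have total mean at most $\varepsilon\delta$, and Markov's inequality finishes the proof. ∎

**Lemma 4** (Decoupling). *With probability at least $1-11\delta$,*

$$\mathrm{TV}(J_t,\;q_t\otimes m_t)\le11\varepsilon .$$

*Proof.* Write $S_i=(X_i,Y_i)$ and $e_j=\mathrm{Ent}(S_{j+1}\mid\mathcal F_j)$, the usual averaged conditional entropy. Since $X_{j+1}\sim P$ is independent of $\mathcal F_j$, we have $e_j\in[\mathrm{Ent}(P),\mathrm{Ent}(P)+\log L]$.

Let $\mathbf S$ and $\mathbf T$ be the source and target parts of records $j+1,\dots,j+k$. Subadditivity gives $\mathrm{Ent}(\mathbf S\mid\mathcal F_j)\le ke_j$. Given $(q,m)$, the source examples are i.i.d. and independent of the target texts. So for $1\le i\le k$,

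$$\mathrm{Ent}(S_{j+i}\mid\mathcal F_j,\mathbf T,S_{j+1},\dots,S_{j+i-1})=\mathrm{Ent}(S_{j+k+1}\mid\mathcal F_j,\mathbf T,S_{j+1},\dots,S_{j+i-1})\ge e_{j+k}.$$

Hence $I(\mathbf S;\mathbf T\mid\mathcal F_j)\le k(e_j-e_{j+k})$, and the sum over $j<N$ is at most $k^2\log L$.

Let $R$ be the law of the next $k$ records given $\mathcal F_t$, and let $R'$ be the product of its source and target marginals. We have shown that $\mathbb E\,\mathrm{KL}(R\|R')\le k^2\log L/N\le\delta/2$. Thus $\mathrm{TV}(R,R')\le1/2$ with probability at least $1-\delta$. Note that $R'$ is the law of $k$ records from a pair $(q',m)$ whose components are drawn independently from the posterior marginals. This pair lies in $\mathcal T\times\mathcal M$.

Choose an $\mathcal F_t$-measurable rule $C$ attaining $\mathrm{TV}(J_t,q_t\otimes m_t)$, and apply Lemma 3 with $\mathcal C_t=\{C\}$ and $v_t=q_t$. Let $\pi_2,\pi_3,\pi_4$ be the probabilities of (2), (3), (4) given $\mathcal F_t$. Here $m'_t$ is chosen to maximize $\pi_3$ among the finitely many kernels in the support of the prior. Each $\pi_i$ has mean at most $\delta$, so $\pi_2+\pi_3+\pi_4<0.3$ with probability at least $1-10\delta$. Fix a history on which this holds and $\mathrm{TV}(R,R')\le1/2$.

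Lemma 1 gives an estimator $\hat\theta$ of $\theta_C$ from $k$ records with failure probability at most $0.1$. Under $R$,

$$\mathbb P\big(|\hat\theta-J_t(C)|\le4\varepsilon\big)\ge0.9-\pi_2 .$$

Under $R'$, compare $\hat\theta$ in turn with $\theta_C(q',m)$, $\theta_C(q_t,m)$ and $\theta_C(q_t,m_t)$. Because $q'$ is independent of $m$, the middle difference exceeds $3\varepsilon$ with probability at most $\pi_3$. Therefore

$$\mathbb P\big(|\hat\theta-\theta_C(q_t,m_t)|\le7\varepsilon\big)\ge0.9-\pi_3-\pi_4 .$$

Under $R$, this second event has probability at least $0.4-\pi_3-\pi_4$. The two probabilities under $R$ sum to more than one, so the events intersect. Hence $|J_t(C)-\theta_C(q_t,m_t)|\le11\varepsilon$. ∎

### A.2 Learning a State

*Proof of Theorem 1.* By total boundedness, there is a finite $\mathcal D_0\subseteq\mathcal D$ such that every $d\in\mathcal D$ has a counterpart $d'\in\mathcal D_0$ with the same extractor and $\mathrm{TV}(v_d,v_{d'})\le\varepsilon$. Take $M=2^{KL}$ in (1).

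Given a finitely supported prior, let $d_j=(z_j,a_j)$ minimize $G(\cdot\,;q_j,m_j)$ over $\mathcal D_0$, and return $d_t$. Posterior means lie in the convex hulls, so $G(d_t;q_t,m_t)\le\mathrm{OPT}+\varepsilon$. Apply (2), Lemma 4 and (4) with $\mathcal C_j=\mathcal C_{z_j}$ and $v_j=v_{d_j}$. With probability at least $1-13\delta$, for all $C\in\mathcal C_t$, the successive differences in the list

$$\theta_C(q,m),\quad J_t(C),\quad\theta_C(q_t,m_t),\quad\theta_C(v_t,m_t),\quad\theta_C(v_t,m)$$

are at most $3\varepsilon$, $11\varepsilon$, $\mathrm{OPT}+\varepsilon$ and $3\varepsilon$ in absolute value. Then $G(d_t;q,m)\le\mathrm{OPT}+18\varepsilon$.

It remains to remove the prior. There are finitely many deterministic maps from $N$ records to $\mathcal D_0$. By von Neumann's minimax theorem, for each finite subset of $\mathcal T\times\mathcal M$, some mixture of these maps fails with probability at most $13\delta$ at every pair in the subset. Each such constraint defines a closed subset of a compact simplex. By the finite intersection property, one mixture satisfies all the constraints. Replacing $\delta$ by $\delta/13$ in (1) gives the stated sample size. ∎

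*Proof of Corollary 1.* By Theorem 1 and Proposition 1, it suffices to show $\mathrm{OPT}\le2\varepsilon$. Fix $q,m$ in the convex hulls. In both cases we use $a(z)=q(Z=z)/P(Z=z)\le b$, with $0/0=0$.

(a) Let $w=q/P$ and $z(x)=1+\lfloor\varepsilon^{-1}\log(1+w(x))\rfloor$. Within a state, $1+w$ varies by a factor of at most $e^\varepsilon$. Hence

$$G\le\tfrac12\mathbb E_P\big|w-\mathbb E_P[w\mid Z]\big|\le\tfrac12(e^\varepsilon-1)\,\mathbb E_P(1+w)\le2\varepsilon .$$

(b) The probability vectors whose entries are multiples of $1/\lceil L/\varepsilon\rceil$ form an $\varepsilon$-net in TV, of size at most $(L/\varepsilon+2)^{L-1}$. Let $z(x)$ be a net point nearest to $m(\cdot\mid x)$. In both domains the law of $Y$ given $Z=z$ is within $\varepsilon$ of $z$, so $G\le2\varepsilon$. ∎

*Proof of Theorem 2.* **Construction.** Put $\lambda=64A\varepsilon\le1/2$. A text is $x=(r,j,u)\in\{-1,0,1\}\times[D]\times\{\pm1\}$. Under $P$ the coordinates are independent, $j$ and $u$ are uniform, $P(r=0)=\lambda$, and $P(r=1)=P(r=-1)$. For $\sigma,\sigma'\in\{\pm1\}^D$, define $q_\sigma=w_\sigma P$ and $m_{\sigma'}$ on scores $\{0,1\}$ by

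$$w_\sigma(x)=1+\frac r2+\frac{\sigma_ju}{4}\mathbf 1\{r\le0\},\qquad 2m_{\sigma'}(1\mid x)=1+\frac r2+\frac{\sigma'_ju}{4}\mathbf 1\{r\ge0\}.$$

The classes consist of all the $q_\sigma$ and all the $m_{\sigma'}$.

**Estimating coverage.** Let $q^\circ,m^\circ$ be given by the same formulas with $\sigma=\sigma'=0$. For known coefficients $|c_j|\le1$,

$$\theta_C(q_\sigma,m_{\sigma'})=\theta_C(q_\sigma,m^\circ)+\theta_C(q^\circ,m_{\sigma'})-\theta_C(q^\circ,m^\circ)+\frac\lambda D\sum_jc_j\sigma_j\sigma_j' .$$

The first two terms are means of bounded observables, and the third is known. For the last, let $\mathbf e_j$ be the $j$th unit vector. From each target text and each source example, respectively, form

$$\mathbf g=\frac{8u}{1-\lambda}\mathbf 1\{r=-1\}\,\mathbf e_j,\qquad\mathbf h=\frac{16uy}{1-\lambda}\mathbf 1\{r=1\}\,\mathbf e_j .$$

Their means are $\sigma/D$ and $\sigma'/D$, and their covariance matrices have operator norm $O(1/D)$. Their averages $\bar{\mathbf g},\bar{\mathbf h}$ over $n$ records are independent. So $\lambda D\sum_jc_j\bar{\mathbf g}_j\bar{\mathbf h}_j$ is unbiased for the last term and has variance $O(\lambda^2(D/n^2+1/n))$. Chebyshev's inequality gives the bound on $n^*$.

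**A valid state predicts the signs.** Take $\sigma'=\sigma$. The pair $(w,2m(1\mid x))$ then takes the six values

$$(\tfrac14,\tfrac12),\ (\tfrac34,\tfrac12),\ (\tfrac34,\tfrac34),\ (\tfrac54,\tfrac54),\ (\tfrac32,\tfrac54),\ (\tfrac32,\tfrac74),$$

which are nondecreasing in both coordinates. Call the first three low and the others high. The product of the differences in $w$ and in $m(1\mid\cdot)$ between two texts is always nonnegative. It is at least $1/8$ for a low text and a high text.

Let $p_z=P(\text{low}\mid Z=z)$. Writing a covariance as half the expected product of differences between two independent draws gives

$$\mathrm{Cov}_P\big(w,m(1\mid X)\mid Z=z\big)\ge\frac{p_z(1-p_z)}8\ge\frac{\min(p_z,1-p_z)}{16}.$$

A text with $r=0$ is high exactly when $\sigma_ju=1$. Therefore

$$\varepsilon_{\rm rep}=\sum_zP(Z=z)\,\big|\mathrm{Cov}_P\big(w,m(1\mid X)\mid Z=z\big)\big|\ge\frac\lambda{16}\min_{\psi:[K]\to\{\pm1\}}P\big(\psi(Z)\ne\sigma_ju\mid r=0\big).$$

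So $\varepsilon_{\rm rep}\le A\varepsilon=\lambda/64$ implies that some $\psi$ satisfies $\sum_j\sigma_j\beta_j\ge D/2$, where $\beta_j=\mathbb E_P[u\psi(Z)\mid r=0,j]\in[-1,1]$.

**Most signs are unseen.** Let $\sigma$ be uniform. The records contain at most $D/4$ indices $j$. Given the records and the learner's output, the remaining signs are independent and uniform, and they must contribute at least $D/4$ to the sum. By Hoeffding's inequality and a union bound over $\psi$, this has probability at most $2^{D/32}e^{-D/32}\le e^{-D/110}$. The same bound therefore holds for some fixed $\sigma$. ∎

### A.3 The Entropy Characterization

*Proof of Theorem 3.* **First bound.** Fix $C$ and a maximal subset of $\mathcal T$ whose pairwise $\rho_C$-distances exceed $40\varepsilon$. It has a finite size $W$ and is a $40\varepsilon$-cover. Draw $q$ uniformly from it. In (1), take

$$b=M=1,\qquad\delta=1/52,\qquad n=\max\{n^*(\varepsilon),\lceil4/\varepsilon^2\rceil\}.$$

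Then $N=O(n^2\bar\Lambda^2\log(1/\varepsilon))$.

We reveal information about $q$ in $T=\lceil2\bar\Lambda/\varepsilon^2\rceil$ rounds. Let $\mathcal G_r$ be what has been revealed before round $r$, and put $p_r=\mathbb E[q\mid\mathcal G_r]$. In round $r$, choose $m\in\mathcal M$ as a function of $(q,p_r)$ so that

$$|\theta_C(q,m)-\theta_C(p_r,m)|\ge\rho_C(q,p_r)-\varepsilon .$$

Reveal an independent uniform $t\in\{0,\dots,N-1\}$ and $t$ fresh records from $(q,m)$.

Given $\mathcal G_r$, the pair $(q,m)$ has a finitely supported law. Section A.1 applies with this law as the prior, and $q_t=p_{r+1}$. By (2), Lemma 4 and (4), we have $|\theta_C(q,m)-\theta_C(p_{r+1},m)|\le17\varepsilon$ with probability at least $3/4$. On this event,

$$\rho_C(q,p_r)\le18\varepsilon+\mathrm{TV}(p_{r+1},p_r).$$

As in Lemma 2, $\sum_r\mathbb E\,\mathrm{KL}(p_{r+1}\|p_r)\le\Lambda$. So some round $r$ has $\mathbb E\,\mathrm{TV}(p_{r+1},p_r)^2\le\varepsilon^2/4$. For this $r$, we get $\rho_C(q,p_r)\le19\varepsilon$ with probability at least $1/2$. When this holds, $q$ is the packing point nearest to $p_r$. Fano's inequality gives

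$$I(q;\mathcal G_r)\ge\tfrac12\log W-\log2 .$$

On the other hand, the law of a record has KL divergence at most $\Lambda+\log L$ from the fixed law $(P\otimes\mathrm{Unif})\times\nu$. Each round therefore adds at most $N\bar\Lambda$ to the mutual information. Thus $\log W\le2TN\bar\Lambda+2\log2$, as claimed.

**Second bound.** Take an $\varepsilon$-cover of log size at most $H(\varepsilon)$. For each center $q'$, run the known-target estimator on the source examples, simulating target texts from $q'$. By taking medians, $O((1+H(\varepsilon))n_0(\varepsilon))$ source examples estimate every $\theta_C(q',m)$ within $\varepsilon$, with probability at least $7/8$.

Choose $\hat m\in\mathcal M$ that agrees with all these estimates within $\varepsilon$. The true $m$ is one such choice. Then $|\theta_C(q,\hat m)-\theta_C(q,m)|$ is at most $2\varepsilon$ at the centers, and at most $4\varepsilon$ on all of $\mathcal T$. Finally, $O(\varepsilon^{-2})$ target texts estimate $\theta_C(q,\hat m)$ within $\varepsilon$ with probability at least $7/8$. ∎

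### A.4 The Source-Only Learner

*Proof of Theorem 4.* Put $\tau=\varepsilon/B$. As states, take a $\tau$-net in TV of the score distributions, of size $K\le(L/\tau+2)^{L-1}$. For a stochastic extractor $\zeta(z\mid x)$ and a nonnegative measure $v$, define

$$\mathrm{Cal}(\zeta,v)=\tfrac12\sum_{z,y}\Big|\sum_xv(x)\,\zeta(z\mid x)\big(m(y\mid x)-z(y)\big)\Big| .$$

When $v$ is a distribution, this is the mean TV distance between the state and the law of $Y$ given that state. Every $q\in\mathcal T_P$ satisfies $q\le BP$, so

$$\varepsilon_{\rm rep}\le\mathrm{Cal}(\zeta,q)+B\,\mathrm{Cal}(\zeta,P).\tag{5}$$

Since $\Lambda\le\log B$, Theorem 3 gives a bound $H(40\varepsilon)\le\bar H=n^2(LB/\varepsilon)^{O(1)}$ that holds for every $P$.

**Step 1: known $P$.** Maintain a kernel $f$, initially uniform, and let $z_f(x)$ be a net point nearest to $f(\cdot\mid x)$. Each round uses fresh examples. For every $C\in\mathcal C_{z_f}$ and every center $q'$ of a minimal $40\varepsilon$-cover for $\rho_C$, estimate $\theta_C(P,m)$ and $\theta_C(q',m)/B$ within $\tau$. These are means of $[0,1]$-valued observables.

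Suppose all the estimates are accurate. Choose $\hat m_C\in\mathcal M$ that agrees within $\tau$ with the estimates at the centers. Then $|\theta_C(q,\hat m_C)-\theta_C(q,m)|\le82\varepsilon$ for all $q\in\mathcal T_P$. Proceed as follows.

- If $\theta_C(q,\hat m_C)-\theta_C(q,f)>83\varepsilon$ for some $q\in\mathcal T_P$ and $C\in\mathcal C_{z_f}$, set $g=\mathbf 1_C\,q/(BP)$.
- Otherwise, if the estimate of some $\theta_C(P,m)$ exceeds $\theta_C(P,f)+2\tau$, set $g=\mathbf 1_C$.
- Otherwise, stop and return $z_f$.

In the first two cases, $0\le g\le1$ and $\mathbb E_P\sum_yg\,(m-f)>\tau$. Replace $f(\cdot\mid x)$ by the Euclidean projection of $f(\cdot\mid x)+\tau g(x,\cdot)/L$ onto the simplex. The potential $\mathbb E_P\|m-f\|_2^2$ starts below $1$ and drops by at least $2\tau^2/L-\tau^2/L=\tau^2/L$. So there are at most $L/\tau^2$ updates. On stopping,

$$\mathrm{Cal}(z_f,q)\le165\varepsilon+\tau\le166\varepsilon\ \text{ for all }q\in\mathcal T_P,\qquad\mathrm{Cal}(z_f,P)\le4\tau .\tag{6}$$

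If no $\hat m_C$ exists or the update limit is exceeded, return a fixed extractor. By the Azuma–Hoeffding inequality and a union bound,

$$N_1=O\big(L\tau^{-4}(\bar H+KL+\log(L/\tau))\big)$$

examples give (6) with probability at least $1-\tau$. This remains true if the law of each example, given the past, is only within TV distance $\tau/2$ of $P\otimes m$.

**Step 2: unknown $P$.** Let $N_2=\lceil2N_1/\tau\rceil$. Draw source texts $X_1,\dots,X_{N_2-1}$ and keep the scores of the first $N_1$. To assign a state to a text $x$, set $X_{N_2}=x$ and let $\hat P$ be the empirical law of all $N_2$ texts. Run Step 1 for $\hat P$ on the scored examples, obtain an extractor $\hat z$, and output $\hat z(x)$. Let $\zeta_\infty(z\mid x)$ be the probability over the training sample that the output is $z$.

For the analysis, draw $X_{N_2}\sim P$. Given $\hat P$, the texts are in uniformly random order. So each scored example has a conditional law within $N_1/N_2\le\tau/2$ of $\hat P\otimes m$, and (6) holds for $\hat P$ with probability at least $1-\tau$. Also, $\hat z$ is determined by $\hat P$ and the scored examples. Given these, the law of $X_{N_2}$ is within $\tau/2$ of $\hat P$. Jensen's inequality now gives, for every $w\in\mathcal W$,

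$$\mathrm{Cal}(\zeta_\infty,wP)\le\mathbb E\,\mathrm{Cal}(\hat z,w\hat P)+B\tau\le166\varepsilon\,\mathbb E_Pw+2B\tau .$$

The second inequality uses the homogeneity of $\mathrm{Cal}$ in $v$, and the bound $\mathrm{Cal}\le B$ when (6) fails. Dividing by $\mathbb E_Pw\ge1$ yields $\mathrm{Cal}(\zeta_\infty,q)\le168\varepsilon$ for all $q\in\mathcal T_P$. The same argument with $w=1$ yields $\mathrm{Cal}(\zeta_\infty,P)\le6\tau$.

**Step 3: averaging.** Draw $N_3=\lceil K/(\tau\delta)^2\rceil$ independent training samples. Let $\zeta$ assign a state to each text by applying Step 2 with one of these samples, chosen uniformly. For each $x$,

$$\mathbb E\sum_z|\zeta(z\mid x)-\zeta_\infty(z\mid x)|\le\sqrt{K/N_3}\le\tau\delta .$$

With probability at least $1-\delta$, the $P$-average of this $\ell_1$ distance is at most $\tau$. On that event, $\mathrm{Cal}(\zeta,P)\le7\tau$, and $\mathrm{Cal}(\zeta,q)\le169\varepsilon$ for all $q\in\mathcal T_P$. By (5), $\varepsilon_{\rm rep}\le176\varepsilon$ for all these targets. The total number of examples is at most $N_2N_3=n^2(LB/(\varepsilon\delta))^{O(L)}$. ∎
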